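# The Price of Exact Gradient Coding in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a central server, gradient coding recovers the full gradient despite stragglers, for every feasible data placement, with one vector per device and no extra delay. We show that no such guarantee is possible in decentralized learning, and we determine the worst-case price. Suppose that each of $n$ devices may miss $s$ neighbors per round. If recovery may take $r$ times as long as uncoded flooding, a linear code with $C$ transmitted vectors achieves $r\log C=O(n\log^3n)$ on every network, for $r\le n$. Conversely, for $r\le n/\log^6n$, some network of degree four with $s=1$ forces $r\log C=\Omega(n/\log^4n)$. This holds for all linear or differentiable protocols, however adaptive. We also show that codes with fixed encoders are equivalent to monotone span programs. On the three-dimensional mesh their worst-case size is $2^{\tilde\Theta(n^{2/3})}$, and even arbitrary nonlinear encoders need superpolynomial size.

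## I. Introduction

When a model is trained on many devices, a few slow ones, called stragglers, can hold up every iteration. Gradient coding (GC) stores each training subset on several devices and lets the devices send combinations of their gradients, so that the stragglers need not be awaited.

GC schemes are either exact or approximate. Exact GC was introduced in [2], where $s+1$ copies of each subset and one vector per device are shown to tolerate any $s$ stragglers. Further replication shortens the messages [3]. The optimal linear cost for an *arbitrary* placement is found in [4], and it never exceeds one vector per device. One layer of relays is treated in [5]. Approximate schemes, such as stochastic GC [6], accept an error in the gradient. All of these schemes use a server.

Li and Skoglund [1] observed that these techniques do not carry over directly to decentralized learning. They combined stochastic GC with gossip, which gives an approximate method. Their work leaves open whether exact decentralized GC merely awaits the right code or is inherently expensive. The lower bounds for fault-tolerant summation in [7] do not settle this. They concern scalar inputs and count control information, which is negligible next to long gradient vectors.

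In this paper, we answer the question for arbitrary placements.

- **Delay versus traffic.** We propose a code for every network and prove that it is worst-case optimal, up to logarithmic factors in the exponent. In particular, polynomial traffic can force a slowdown of $n/\mathrm{polylog}\,n$ relative to flooding.
- **Fixed encoders.** We characterize their optimal size on every network, and determine its exponent on the three-dimensional mesh up to logarithmic factors.
- **Arbitrary encoders.** We give a placement on the mesh for which no fixed encoders, linear or not, compress the gradients at all.

Several of our tools are known. Span programs are due to [8], and turning one into a code is the share conversion of [9]. The rank method is from [10]–[12]. Lemma 3 is in substance the separation of monotone circuits from span programs in [14], [15], which builds on [13]; we include a short proof. The one-way gadget is as in [16], and linearizing a smooth protocol goes back to [17]. Those span-program bounds concern linear schemes chosen in advance. Our main converse allows the devices to re-encode repeatedly as they learn about the stragglers.

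## II. System Model

The devices form a connected undirected graph on a set $V$ with $|V|=n$. Training subset $k\in[m]$ is stored on the devices in $S_k\subseteq V$. These devices know its gradient $\mathbf g_k\in\mathbb R^N$ at the current model. Every device must output $\sum_k\mathbf g_k$. The dimension $N$ is arbitrary, and logarithms are binary.

In each round, every device may send a message to each neighbor. Every device misses the messages of at most $s$ neighbors, its stragglers, and knows which ones it missed. These sets may vary with the device and the round. Together they form a *pattern*.

A protocol is designed knowing the graph, $s$ and the placement. A message has a header and a real payload. Headers are free. They carry the sender's *view*, which is everything it has learned about the pattern. The length of a payload and the rule that computes it may depend arbitrarily on the view and on a shared random seed.

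The *traffic* $C$ is the largest total number of transmitted reals, divided by $N$. A protocol *succeeds* on a pattern if all outputs are correct for all gradient values. It is *valid* if it succeeds on every pattern with probability at least $1/2$ over the seed.

The spread of information is described by bootstrap percolation. For $S\subseteq V$, put $[S]_0=S$ and
$$[S]_{j+1}=[S]_j\cup\{v:\ v\text{ has at least }s+1\text{ neighbors in }[S]_j\}.$$
We call the members of $[S]_j$ *infected* at time $j$. The set $S$ is *contagious* if $[S]_n=V$, and *closed* if $[S]_1=S$. A placement is *feasible* if every $S_k$ is contagious. Its *flooding time* $\tau\le n$ is the least $j\ge1$ with $[S_k]_j=V$ for all $k$. Lemma 1 justifies both names. On the complete graph, feasibility is the classical condition $|S_k|\ge s+1$.

## III. The Proposed Method

The method, progressive inclusion–exclusion coding (PIEC), has a parameter $b\in[n]$. It runs in phases of $\tau$ rounds. In every round, each device forwards all the records and replies that it knows.

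A *record* consists of a level, a set $E\subseteq V$, and the partial sum
$$\boldsymbol\sigma_E=\sum_{k:\,S_k\cap E\ne\emptyset}\mathbf g_k .$$
Initially everyone knows the record with level $0$ and $E=\emptyset$.

At the start of a phase, device $u$ *replies* to each record that it knows and has not yet answered. The reply consists of the vectors
$$\mathbf h_{E,Q}=\sum_{k:\,Q\subseteq S_k,\ S_k\cap E=\emptyset}\mathbf g_k,\qquad u\in Q\subseteq V,\quad |Q|\le b.$$
Device $u$ can compute them because $u\in Q$.

A record is *ready* at device $v$ if the set $R$ of devices whose replies to it have reached $v$ meets every $S_k$. At the end of a phase, $v$ takes a ready record of highest level, if there is one. It picks $Q_0\subseteq R\setminus E$ of size $\min\{b,|R\setminus E|\}$ and creates a record for $E\cup Q_0$ by inclusion–exclusion:
$$\boldsymbol\sigma_{E\cup Q_0}=\boldsymbol\sigma_E+\sum_{\emptyset\ne Q\subseteq Q_0}(-1)^{|Q|+1}\mathbf h_{E,Q}.$$
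If $Q_0=R\setminus E$, this is the full gradient, and the new record has level $\infty$. Otherwise its level is one higher than that of the old record. The devices need not agree on which record to extend.

## IV. Theoretical Analysis

We begin with two definitions and the regularity assumption used in the converse.

**Definition 1 (Fixed code).** In a fixed code, each device $u$ computes one encoding $\phi_u$ of its own gradients, by a rule chosen in advance. The encodings are flooded. Under every pattern, every device must decode from those that reach it. The *size* is the total length of the encodings divided by $N$.

**Definition 2 (Span program).** A monotone span program for the placement consists of subspaces $W_u$, $u\in V$, and an $N$-dimensional subspace $W_0$ of a real vector space. They must satisfy
$$W_0\subseteq\sum_{u\notin T}W_u\ \text{ for all closed }T\ne V,\qquad W_0\cap\sum_{u\notin S_k}W_u=\{0\}\ \text{ for all }k.$$
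Its size is $\sum_{u\in V}\dim W_u/N$.

**Assumption 1.** Given the view and the seed, every payload or encoding is a continuously differentiable function of the sender's gradients and received payloads. Final decoders are arbitrary.

All linear codes satisfy Assumption 1, including those that mix different coordinates. Below, circuits have AND and OR gates of fan-in two, and an assignment is identified with its set of true variables. The theorems rest on five lemmas.

**Lemma 1.** *Under every pattern, each device in $[S]_j$ hears from some member of $S$ within any $j$ consecutive rounds of forwarding. Under some pattern, for all $j$, no device outside $[S]_j$ is influenced by $S$ in the first $j$ rounds.*

*Proof.* See Appendix A.

**Lemma 2.** *For large $n$ there is $J=O(\log^2n)$ such that, for every pattern and every $\ell\le\lceil n/b\rceil$, each device knows a record of level at least $\ell$ after $\ell J$ phases of PIEC.*

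*Proof.* See Appendix B.

**Lemma 3.** *For large $M$ there are a circuit $F$ of size at most $M$, a family $\mathcal X$ of accepted assignments, a family $\mathcal Y$ of rejected assignments, and a matrix $A\in\mathbb R^{\mathcal Y\times\mathcal X}$ of rank $a=|\mathcal Y|$ such that*
$$\operatorname{rank}A_u\le a2^{-\Delta}\ \text{ for every variable }u,\qquad \Delta=\Omega(M/\log^4M).$$
*Here $A_u$ is the submatrix with rows $y\not\ni u$ and columns $x\ni u$.*

*Proof.* See Appendix C.

**Lemma 4.** *Take $F,\mathcal X,\mathcal Y$ from Lemma 3. Let $q,\Lambda$ be positive integers and $n\ge c_0qM+9\Lambda$, where $c_0$ is an absolute constant. There is a network of $n$ devices with maximum degree four and $s=1$, a feasible placement with subsets indexed by $x\in\mathcal X^q$, and a family of patterns indexed by $y\in\mathcal Y^q$, with the following property.*

*Consider a deterministic protocol satisfying Assumption 1, with traffic $C$ and at most $q\Lambda$ rounds. There are matrices $B_x^{j,y_{<j},u}$ of size $c(j,y_{<j},u)\times N$, with $\sum_uc(j,y_{<j},u)\le CN$. If the protocol succeeds on pattern $y$, then for some matrices $D_y^{j,u}$,*
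$$\sum_{j=1}^q\ \sum_{u\in x_j\setminus y_j}D_y^{j,u}B_x^{j,y_{<j},u}=I_N\qquad\text{for all }x\in\mathcal X^q.\tag{1}$$

*Proof.* See Appendix D.

**Lemma 5.** *Consider the mesh $\{0,\dots,L\}^3$ with $s=2$. For every circuit of size at most $c_1L^2$, where $c_1>0$ is an absolute constant, one can identify the variables with distinct devices and choose a set $Z$ of other devices so that $Z\cup x$ is contagious exactly when the circuit accepts $x$.*

*Proof.* See Appendix E.

We can now state the main result.

**Theorem 1.** *Let $n$ be large and let $r\le n$ be a positive integer.*

*(a) For every network, every $s$ and every feasible placement, some deterministic linear protocol succeeds on all patterns within $r\tau$ rounds and has*
$$\log C=O\!\left(\frac{n\log^3n}{r}\right).$$

*(b) If $r\le n/\log^6n$, there are a network of maximum degree four and a feasible placement for $s=1$ on which every valid protocol with at most $r\tau$ rounds that satisfies Assumption 1 has*
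$$\log C=\Omega\!\left(\frac{n}{r\log^4n}\right).$$

*Proof.* (a) A record of finite level $\ell$ has $|E|=\ell b<n$. By Lemma 2, PIEC finishes within $J\lceil n/b\rceil$ phases. The numbers of records, links and rounds are polynomial in $n$, and a reply contains at most $n^b$ vectors. Hence $C\le n^{b+O(1)}$. If $r\ge J$, choose $b=\lceil n/\lfloor r/J\rfloor\rceil$.

If $r<J$, add up the gradients that have the same set of holders, and flood these at most $2^n$ sums. By Lemma 1 this takes $\tau$ rounds, and $\log C=O(n)$.

(b) Apply Lemma 4 with $\Lambda=\lfloor n/20\rfloor$, $q=21r$ and $M=\lfloor n/(2c_0q)\rfloor$. Then $q\Lambda\ge rn\ge r\tau$. By averaging, some seed makes the protocol succeed on a set $\mathcal Y^*\subseteq\mathcal Y^q$ of size at least $a^q/2$. Fix that seed.

Multiply (1) by $\mathbf A(y,x)=\prod_jA(y_j,x_j)$. Regard the result as an identity of block matrices indexed by $\mathcal Y^*\times\mathcal X^q$. The rows of $\mathbf A=A^{\otimes q}$ are independent, so the right side has rank $|\mathcal Y^*|N$.

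Split the left side into one term for each index $j$, prefix $\pi\in\mathcal Y^{j-1}$ and variable $u$. The blocks of this term are
$$\Big(\mathbf A(y,x)\,\mathbb 1[y_{<j}=\pi,\ u\in x_j\setminus y_j]\Big)\,D_y^{j,u}B_x^{j,\pi,u}.$$
Apart from zero rows and columns, the scalar matrix in parentheses is a submatrix of the tensor product of a single row, $A_u$ and $A^{\otimes(q-j)}$. Its rank is at most $a^{q-j+1}2^{-\Delta}$. Each of its rank-one summands contributes a block matrix of rank at most $c(j,\pi,u)$. Since there are $a^{j-1}$ prefixes,
$$\tfrac12a^qN\le\sum_{j=1}^qa^{j-1}\cdot a^{q-j+1}2^{-\Delta}\cdot CN .$$
Thus $C\ge2^\Delta/(2q)$. Finally, $\Delta=\Omega(n/(r\log^4n))=\Omega(\log^2n)$, which dominates $\log(2q)$. ∎

Next we turn to fixed codes, the kind studied in [2]–[4].

**Theorem 2.** *For every network, feasible placement and dimension $N$, the least size of a fixed code satisfying Assumption 1 equals the least size of a monotone span program. It is attained by a linear code.*

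*Proof.* We first show that encoders of any kind form a fixed code if and only if
$$\textstyle\sum_k\mathbf g_k\text{ is a function of }(\phi_u)_{u\notin T}\quad\text{for every closed }T\ne V.\tag{2}$$
Necessity follows from Lemma 1 with $S=T$. For sufficiency, let $T_0$ be the set of devices whose encodings have not reached $v$ after $n$ rounds. By Lemma 1, the closed set $T=[T_0]_n$ does not contain $v$. So $v$ can decode by (2).

Given a code, differentiate (2) at a generic point, as in Appendix D. Let $W_u$ be the row space of the Jacobian of $\phi_u$, and let $W_0$ be the row space of $(I_N\ \cdots\ I_N)$. This gives the first condition of Definition 2. The second holds because $W_u$ vanishes on the $k$-th block of coordinates when $u\notin S_k$.

Given a span program, fix a basis of $W_0$. For each $k$, choose a linear map $\psi_k$ into $\mathbb R^N$ that sends this basis to the standard basis and vanishes on all $W_u$ with $u\notin S_k$. Device $u$ sends the values of the linear form $w\mapsto\sum_k\langle\psi_kw,\mathbf g_k\rangle$ on a basis of $W_u$. These involve only its own gradients. The encodings outside a closed set $T\neq V$ determine the form on $W_0$, and hence determine $\sum_k\mathbf g_k$. ∎

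**Theorem 3.** *On the mesh $\{0,\dots,L\}^3$ with $n=(L+1)^3$ and $s=2$, the following hold.*

*(a) Every feasible placement has a linear fixed code of size $2^{O(n^{2/3})}$.*

*(b) For some feasible placement, every fixed code satisfying Assumption 1 has size $2^{\Omega(n^{2/3}/\log^4n)}$.*

*(c) For some feasible placement with $m=n^{\Omega(\log n/\log\log n)}$, the encodings of every fixed code determine all of $\mathbf g_1,\dots,\mathbf g_m$. Here the encoders are arbitrary and the gradients may lie in any abelian group.*

*Proof.* (a) We use the communication game of [20]. Alice has $k$, and thus the infection times from $S_k$. Bob has a closed set $T\ne V$. They look for a device in $S_k\setminus T$.

They maintain a box $Q$ and a device $v\in Q\setminus T$ such that every outside neighbor of $Q$ infected before $v$ lies in $T$. Initially $Q=V$, and Bob names $v$. In each step, Bob reveals $T\cap P$, where $P$ is the plane that halves the longest side of $Q$. Alice names the earliest device $v'$ of $(P\cup\{v\})\setminus T$. If $v'\in S_k$, she says so and they stop.

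Otherwise $v'$ has three earlier neighbors, and at most two of its neighbors lie in $T$. Bob reveals which ones do, and Alice names an earlier neighbor $v''\notin T$. The invariant gives $v''\in Q$, and the choice of $v'$ gives $v''\notin P$. They continue with $v''$ and the part of $Q\setminus P$ containing it. The whole game uses $O(L^2)$ bits.

The input pairs with a given transcript form a product set $\mathcal K\times\mathcal T$. Let the device found in that transcript include $\sum_{k\in\mathcal K}\mathbf g_k$ in its encoding. For fixed $T$, the sets $\mathcal K$ with $T\in\mathcal T$ partition $[m]$, and their devices lie outside $T$. So (2) holds.

(b) Apply Lemma 5 to the circuit of Lemma 3, and store one subset on $Z\cup x$ for each $x\in\mathcal X$. For a rejected $y$, take $T=[Z\cup y]_n$ in (2). This shows that the encodings of the variables outside $y$ determine the sum. By Theorem 2 we may take the code to be linear. Then (1) holds with $q=1$, and the rank count in Theorem 1 gives size at least $2^{\Delta-1}$.

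(c) Let $t=\lfloor w/\log(2w)\rfloor$ for a large integer $w$. A pair $(j,\epsilon)\in[w]\times\{0,1\}$ *agrees* with a string $\sigma\in\{0,1\}^w$ if $\sigma_j=\epsilon$. Introduce variables $\alpha_{i,\sigma}$ for $i\in[t]$ and $\sigma\ne0$, and variables $\beta_\kappa$ for sequences $\kappa$ of $t$ pairs. Put $G_\kappa=\beta_\kappa$ when $|\kappa|=t$, and
$$G_\kappa=\bigvee_{\sigma\ne0}\Big(\alpha_{i,\sigma}\wedge\bigwedge_{j=1}^wG_{\kappa,(j,\sigma_j)}\Big)\qquad\text{when }|\kappa|=i-1<t.$$
The circuit with output $G_\emptyset$ has size $O(2^w(2w)^t)=O(4^w)$. So Lemma 5 applies with $w=\Theta(\log n)$.

For a $t$-tuple $\xi$ of nonzero strings, let $x(\xi)$ consist of all $\alpha_{i,\xi_i}$ and all $\beta_\kappa$ in which every $\kappa_i$ agrees with $\xi_i$. By downward induction, $G_\kappa$ is true for every agreeing prefix $\kappa$, so $x(\xi)$ is accepted. Store subset $\xi$ on $Z\cup x(\xi)$. This gives $m=(2^w-1)^t$ subsets.

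For any $t$-tuple $\eta$ of strings, make false exactly the existing variables $\alpha_{i,\eta_i}$ and those $\beta_\kappa$ in which no $\kappa_i$ agrees with $\eta_i$. By downward induction, $G_\kappa$ is false for every such disagreeing prefix. Indeed, either $\sigma=\eta_i$, or $\sigma$ differs from $\eta_i$ in some position $j$. As in (b), the encodings of the false variables determine the sum.

Let $U_\eta=\{\xi:\xi_i\ne\eta_i\text{ for all }i\}$. A false $\alpha$-device stores only subsets outside $U_\eta$, and a false $\beta$-device stores only subsets inside $U_\eta$. (Such splittings are used for linear schemes in [11].)

Suppose that two inputs $\mathbf g,\mathbf g'$ have the same encodings. Form the input that equals $\mathbf g'$ on $U_\eta$ and $\mathbf g$ elsewhere. Every false device encodes it as it encodes $\mathbf g$. Therefore
$$\sum_{\xi\in U_\eta}(\mathbf g'_\xi-\mathbf g_\xi)=0\qquad\text{for all }\eta.$$
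Fix $\xi$, and for $I\subseteq[t]$ let $\eta^I$ equal $\xi$ on $I$ and zero elsewhere. Then $\sum_I(-1)^{|I|}\mathbb 1_{U_{\eta^I}}$ is the indicator of $\xi$. Hence $\mathbf g'_\xi=\mathbf g_\xi$. ∎

**Remark 1.** The lower bounds need no complicated losses. For $f_k(\mathbf x)=\frac12\|\mathbf x\|^2+\langle\mathbf g_k,\mathbf x\rangle$, finding the exact minimizer of the average loss is the same as recovering $\sum_k\mathbf g_k$.

**Remark 2.** The lower bounds concern worst-case placements and patterns. The hard placements have superpolynomially many subsets, and some devices store all of them. The bounds do not exclude cheap codes for designed placements, for the independent stragglers of [1], or for approximate recovery. Theorem 1(b) also does not cover discontinuous interactive protocols.

## V. Conclusions

Exact gradient recovery without a server is possible precisely when every replica set is contagious. The guarantee of one vector per device at no extra delay does not survive decentralization. In the worst case, the slowdown times the logarithm of the traffic is $\tilde\Theta(n)$, already with degree four and one straggler per neighborhood. The difficulty noted in [1] is therefore inherent for general placements. It remains open whether the exponential bounds hold without Assumption 1.

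## Appendix A: Proof of Lemma 1

A device in $[S]_{j+1}\setminus[S]_j$ has $s+1$ neighbors in $[S]_j$, and it receives from at least one of them in round $j+1$. For the second claim, let each device outside $[S]_{j+1}$ miss its at most $s$ neighbors in $[S]_j$ in round $j+1$. Both claims follow by induction. ∎

## Appendix B: Proof of Lemma 2

Put $h=\lceil6\log n\rceil+3$ and $J=h(\lceil3\log n\rceil+2)$. For large $n$ there are at most $n^2$ phases, and hence at most $n^3+1$ records. Assume the claim for $\ell$. Let $\mathcal C(v,j)$ be the set of records of level at least $\ell$ known to $v$ after phase $j$.

There are at most $4n^6$ pairs of such sets. Consider a pair $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|>|\mathcal C|/2$. In a random ordering of the records, the probability that $h$ members of $\mathcal C$ precede all of $\mathcal C'$ is at most $2^{-h}$. By a union bound, we can fix an ordering in which this happens for no such pair. The ordering is used only in the analysis.

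Suppose that $v$ knows no record above level $\ell$ after a phase $j>\ell J$. Then the first record of $\mathcal C(v,j)$ is not ready at $v$. So, for some $k$, no reply to it from $S_k$ has reached $v$. By Lemma 1, $v$ heard from some $u\in S_k$ during phase $j$. Hence $u$ did not know that record at the start of the phase. It follows that $\mathcal C(u,j-1)$ is contained in $\mathcal C(v,j)$ and omits its first member. Also, $u$ knew no record above level $\ell$.

If the claim fails for $\ell+1$, iterating gives $\mathcal C_J\supseteq\dots\supseteq\mathcal C_0\ne\emptyset$, where each set omits the first member of the previous one. Then $h$ members of $\mathcal C_i$ precede all of $\mathcal C_{i-h}$, so $|\mathcal C_{i-h}|\le|\mathcal C_i|/2$. Thus $|\mathcal C_0|\le(n^3+1)2^{-J/h}<1$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

In the pebble game on an acyclic digraph, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. By [18], for large $h$ there is such a digraph with at most $h$ vertices and in-degree at most two, in which pebbling some vertex $z$ requires $\Omega(h/\log h)$ simultaneous pebbles.

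Keep only $z$ and the set $U$ of its proper ancestors. Write $p(v)$ for the set of predecessors of $v$. Let $\mathcal P$ be the family of configurations reachable from $\emptyset$ with at most $\Delta$ pebbles. We can choose $\Delta=\Theta(h/\log h)$ so that no member of $\mathcal P$ contains $p(z)$. Put $\rho=\lceil8h/\Delta\rceil$.

Give each $v\in U$ the label set $[\rho]$, and give $z$ a single label. For every vertex $v$, labeling $\gamma$ of $p(v)$ and label $\ell$ of $v$, introduce a variable $(v,\gamma,\ell)$. Define
$$G_{v,\ell}=\bigvee_\gamma\Big((v,\gamma,\ell)\wedge\bigwedge_{w\in p(v)}G_{w,\gamma_w}\Big).$$
The output is the gate of $z$. The size is $O(h\rho^3)=O(h\log^3h)$, so a suitable $h$ gives size at most $M$ and $\Delta=\Omega(M/\log^4M)$.

A labeling $x$ of all vertices defines the assignment whose true variables are the $(v,x_{p(v)},x_v)$. By induction every $G_{v,x_v}$ is true, so it is accepted. A labeling $y$ defines the assignment whose false variables are the $(v,\gamma,y_v)$ with $\gamma_w\ne y_w$ for all $w\in p(v)$. By induction every $G_{v,y_v}$ is false, so it is rejected. Set
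$$A(y,x)=\sum_{P\in\mathcal P}(-1)^{|P|}\prod_{v\in U\setminus P}\mathbb 1[x_v=y_v].$$

Up to sign, the term of $P$ is a tensor product of identity matrices outside $P$ and all-one matrices on $P$. On tensor products of zero-sum vectors, only the term $P=\emptyset$ survives. Hence $\operatorname{rank}A\ge(\rho-1)^{|U|}$.

Let $u=(v,\gamma,\ell)$. Throughout $A_u$ we have $x_v=y_v$, and $x_w\ne y_w$ for $w\in p(v)$. So only terms with $p(v)\subseteq P$ remain, and there are none if $v=z$. If $v\ne z$, the terms of $P\not\ni v$ and $P\cup\{v\}$ cancel. By the rules of the game, a remaining term lacks its partner only if $|P|=\Delta$. Thus $\operatorname{rank}A_u\le\binom h\Delta\rho^{|U|-\Delta}$, and
$$\frac{\operatorname{rank}A_u}{\operatorname{rank}A}\le\Big(1-\frac1\rho\Big)^{-h}\Big(\frac{eh}{\rho\Delta}\Big)^{\Delta}\le e^{\Delta/4}\Big(\frac e8\Big)^\Delta\le2^{-\Delta}.$$
Finally, keep only a basis of the rows of $A$. This preserves its rank and does not increase the rank of any $A_u$. ∎

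## Appendix D: Proof of Lemma 4

*From circuits to graphs.* Given a circuit, delete unused nodes. Insert copy nodes, of in-degree one, so that every gate has out-degree one and every other node has out-degree at most two. Feed the output back to all variables through a tree of copy nodes. Give AND gates threshold $2$ and all other nodes threshold $1$.

Replace each arc by a *diode*. This is a 4-cycle with two opposite vertices, the entry and the exit, joined to the tail and the head of the arc respectively. The exit has threshold $2$ and the other three vertices have threshold $1$. The resulting undirected graph $H$ has maximum degree three and size linear in that of the circuit.

Let a vertex become infected once its number of infected neighbors reaches its threshold. A diode passes infection from tail to head, but not backwards. So an accepted assignment infects the output, then all variables, and then all of $H$. A rejected assignment infects only the true nodes and the diodes leaving them.

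*The network.* Take $q$ copies of $F$, with outputs $O_1,\dots,O_q$. Put $K_q=O_q$ and $K_j=O_j\wedge K_{j+1}$ for $j<q$. Insert a chain of $\Lambda$ copy nodes between $K_1$ and the feedback tree, and form $H$.

Attach a pendant device, called an *anchor*, to each vertex of threshold $1$. This uses at most $c_0qM+9\Lambda$ devices. Pad to $n$ devices with a path of further anchors attached to an anchor. Store subset $x$ on all anchors and, for each $j$, on the variables of $x_j$ in copy $j$. For $s=1$, percolation reproduces the thresholds of $H$, so the placement is feasible.

*The patterns.* In pattern $y$, each device misses at most one neighbor:

- Every vertex of threshold $1$ misses its anchor.
- Every exit misses its head.
- Every AND gate in copy $j$ listens to one fixed incoming arc, chosen from $y_j$, and misses the other. If the gate is false under $y_j$, it listens to a false node.
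- For $j<q$, the gate $K_j$ misses the arc from $K_{j+1}$ through round $j\Lambda$, and misses the arc from $O_j$ afterwards.

No anchor is ever heard in $H$, and information passes between circuit nodes only along arcs. This has two consequences.

(i) The only data holders that influence $K_1$ are variables outside $y_j$ in copy $j$, for $j\in[q]$, through messages sent by round $j\Lambda$. Indeed, tracing delivered messages backwards from $O_j$ to a variable visits only false nodes.

(ii) Through round $j\Lambda$, the views and payloads at all variables depend on $y$ only through $y_{<j}$. Indeed, for $j\ge2$, any influence of copies $j,\dots,q$ must enter $K_{j-1}$ from $K_j$. This happens only after round $(j-1)\Lambda$, and the chain then takes more than $\Lambda$ further rounds. For $j=1$, the chain alone suffices.

*Linearization.* Let $\Psi_y(\mathbf g)$ list the payloads received by $K_1$, which stores no data. The Jacobian of a continuously differentiable map has locally constant rank on a dense open set. Choose a point $\mathbf g^0$ in this set for all of the finitely many maps $\Psi_y$.

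If the protocol succeeds on $y$, then $\sum_x\mathbf g_x$ is constant on the fibers of $\Psi_y$. By the constant rank theorem, the tangent space of the fiber at $\mathbf g^0$ is the kernel of the Jacobian. So the rows of $(I_N\ \cdots\ I_N)$ lie in the row space of the Jacobian.

Stack all payloads sent by variable $u$ of copy $j$ through round $j\Lambda$. Let $B_x^{j,y_{<j},u}$ be their partial derivative with respect to $\mathbf g_x$ in the execution on $\mathbf g^0$, with received payloads held fixed. By (ii), it depends on $y$ only through $y_{<j}$, and the numbers of rows sum to at most $CN$ over $u$. It vanishes unless $u\in x_j$.

By (i) and the chain rule, every row of the Jacobian of $\Psi_y$ is a combination of rows of the matrices $(B_x^{j,y_{<j},u})_x$ with $u\notin y_j$. This proves (1). ∎

## Appendix E: Proof of Lemma 5

Form $H$ as in the first part of Appendix D, adding to the feedback tree one leaf of threshold $1$, the *terminal*. The terminal becomes infected exactly when the circuit accepts. Subdividing edges by vertices of threshold $1$ does not change this.

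*Drawing.* By [19], every graph with $M$ vertices and maximum degree at most six can be drawn in a lattice cube of side $O(\sqrt M)$, with internally disjoint lattice paths as edges. Draw $H$ in this way and magnify by $4$.

If a vertex has edges in three perpendicular directions $e_1,e_2,e_3$, replace the first step of the third edge by the detour $-e_1,\ -e_1+e_3,\ e_3$. The edges at every point are now coplanar. The points with at least two coordinates equal to $2$ modulo $4$ form an unused connected grid. The terminal reaches it by two steps in an unused direction and two perpendicular steps. So we can prolong the terminal's path out of the cube.

Translate the cube to coordinates at least $3$, and lead this path to $(1,1,1)$ through points with positive coordinates. Apply the map $p\mapsto(1,1,1)+9p$. Continue the path straight from $(10,10,10)$ to $(1,10,10)$, and then to $(1,2,10)$, which is now the terminal. Call the resulting subdivision of $H$ the *wire*. For small $c_1$ it fits in the mesh, together with the cells defined next.

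*The set $Z$.* It has three parts.

1. Around the image of each lattice point used before the last map, take the centered $9\times9\times9$ *cell*. Choose a coordinate plane through its center that contains the wire in the cell. Include the points of the cell in this plane that are adjacent to the wire but not on it. If the center has degree three and threshold $1$, also include one of its neighbors off the plane.
2. Include $(2,j,10)$ for $2\le j\le9$, $(i,9,10)$ for $2\le i\le5$, and $(i,11,10)$ for $1\le i\le5$.
3. Include the *walls*: the origin, all $(i,j,l)$ with $ij=0$ and $l\ge1$, and all $(i,j,0)$ with $i,j\ge1$ except $(1,1,0)$.

A wire vertex of threshold $\theta$ has exactly $3-\theta$ neighbors in $Z$. So percolation follows the thresholds of $H$ as long as no other device is infected.

*Rejected assignments.* Let $X$ consist of $Z$ and the wire without the terminal. We check that every device outside $Z$ and the wire has at most two neighbors in $X$.

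In the chosen plane of a cell, $X$ meets each row and column in an interval, which allows at most two such neighbors. Also, $X$ touches a face of a cell only where the wire crosses it, in three collinear points. So a device in the plane and outside $X$ has no further neighbor in $X$. A device off the plane has at most one neighbor in the plane. It has at most one other neighbor in $X$, either the extra point next to the center or a point across a face.

The walls alone give any device outside them at most two neighbors. Near the last stretch, a device off the plane $l=10$ that has a neighbor in $X$ in that plane has at most one more. Within the plane, the count is two at $(i,j)=(1,1),(2,1),(3,8),(1,12)$ and at most one elsewhere near that stretch.

Hence, if the circuit rejects $x$, the infection from $Z\cup x$ stays inside $X$.

*Accepted assignments.* If the circuit accepts $x$, the terminal infects $(1,1,10)$. The line $(1,1,l)$, $l\ge1$, follows, and then $(1,1,0)$. By induction on $i+j+l$, every point with positive coordinates is infected by its three lower neighbors. Finally, the points $(i,0,0)$ and $(0,j,0)$ are infected in order from the origin. So $Z\cup x$ is contagious. ∎
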